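# Saddle Point and Second Order Optimality in Abstract Multiobjective Optimization: Short Direct Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dos Santos, Rojas-Medar and de Oliveira characterized the weakly efficient solutions of a cone constrained problem in Banach spaces as saddle points of a real-valued Lagrangian, assuming generalized subconvex-likeness and a Slater condition. We prove their theorem, under the same hypotheses, by separating one explicit point from a closed convex cone. The point is built from the Slater point, so that the multiplier of the objective is nonzero at once and no theorem of the alternative is needed. For finitely many objectives and constraints, we also derive their second order conditions directly from three-point differences. The necessary condition keeps the two hypotheses above, and the sufficient one concerns $C^{1,1}$ data on $\mathbb R^n$.

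**Keywords.** Multiobjective optimization, weak efficiency, saddle points, generalized subconvex-like functions, second order conditions.

## 1. Introduction and Formulation of the Problem

Problems with several objectives often have infinite dimensional constraints and nonsmooth data. Saddle point conditions suit such problems, because they involve no derivatives. When first derivatives exist, generalized second derivatives, such as that of Cominetti and Correa [3], supply further optimality tests.

Dos Santos, Rojas-Medar and de Oliveira [13] developed both kinds of conditions. Their main result is a saddle point theorem, which rests on Yang's theorem of the alternative for generalized subconvex-like functions [14]. Related alternative and multiplier theorems are due to Yang, Yang and Chen [16], Yang, Li and Wang [15], Flores-Bazán, Hadjisavvas and Vera [5] and Zeng [17, 18].

The usual proof has two stages. First, a convexity argument and a separation with nonempty interior give a nonzero pair of multipliers, whose sign conditions are recovered by passing to limits. Second, the Slater condition and a lemma on the strict positivity of dual vectors exclude, by contradiction, a zero multiplier for the objective. Both stages are written out, for a related class of functions, in [17].

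The purpose of this note is to replace these two stages by a single one. We consider the problem

$$
\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & g(x)\in -K,\quad x\in S.\end{array}\tag{P}
$$

Here $E,F,G$ are real Banach spaces, $S\subset E$ is nonempty, and $f:S\to F$ and $g:S\to G$ are arbitrary maps. The sets $Q\subset F$ and $K\subset G$ are closed convex cones, with $\operatorname{int}Q\neq\emptyset$. Write $\mathbb F:=\{x\in S: g(x)\in-K\}$ for the feasible set. A point $\bar x\in\mathbb F$ is *weakly efficient* if no $x\in\mathbb F$ satisfies $f(x)-f(\bar x)\in-\operatorname{int}Q$. It is *locally weakly efficient* if no $x\in\mathbb F$ in some neighborhood of $\bar x$ does so.

Our proof separates the point $(-e,g(\tilde x))$, where $e\in\operatorname{int}Q$ and $\tilde x$ is a Slater point, from the closed cone generated by $Q\times K$ and the values of $(f-f(\bar x),g)$. The separating functional is already the required pair of multipliers.

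Two ingredients are borrowed. Convexity of this closed cone is the near-subconvexlikeness of [15]. The use of closed conic hulls to obtain a nonzero objective multiplier comes from image space analysis; see Dien et al. [4], Pellegrini [11], Flores-Bazán and Mastroeni [6] and, for vector problems, Flores-Bazán, Mastroeni and Vera [7]. What we add is the choice of the point to be separated, which we have not seen in the literature, and the shorter proof that results. The theorems themselves are those of [13], and in Sections 3 and 4 they keep their original numbers.

Section 2 contains the definitions and the textbook separation theorem. Section 3 proves the saddle point theorem and its converse. Section 4 treats the second order conditions.

## 2. Preliminaries

The dual cone of a subset $C$ of a real normed space $Y$ is $C^*:=\{\ell\in Y^*:\ell(c)\ge0\ \ \forall c\in C\}$. Apart from elementary calculus, we use only the following form of the Hahn–Banach theorem.

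**Lemma 2.1.** *If $D\subset Y$ is a closed convex cone and $w\notin D$, then there is $\ell\in D^*$ with $\ell(w)<0$.*

Indeed, strict separation of a point from a closed convex set [2, Theorem 1.7] gives $\ell\in Y^*$ with $\ell(w)<\inf_D\ell$. A finite infimum of a linear functional over a cone is $0$.

### 2.1. Generalized subconvex-like functions

**Definition 2.1** (Yang [14]). Let $C\subset Y$ be a convex cone. A map $h:S\to Y$ is *generalized subconvex-like* with respect to $C$ if some $u\in\operatorname{int}C$ has the following property. For all $x_1,x_2\in S$, $\alpha\in(0,1)$ and $\varepsilon>0$, there are $x_3\in S$ and $\rho>0$ with

$$
\varepsilon u+\alpha h(x_1)+(1-\alpha)h(x_2)\in\rho h(x_3)+C. \tag{2.1}
$$

### 2.2. The generalized second order derivative

**Definition 2.2** (Cominetti and Correa [3]). For a real function $\varphi$ defined near a point $x$ of a Banach space $X$, and for $u,z\in X$, put

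$$
\varphi^{\circ\circ}(x;u,z):=\limsup_{y\to x,\ s,t\downarrow0}\frac{\varphi(y+su+tz)-\varphi(y+su)-\varphi(y+tz)+\varphi(y)}{st}. \tag{2.2}
$$

We call $\varphi$ a *$C^{1,1}$ function* if it has a locally Lipschitz Gâteaux derivative $\nabla\varphi$.

## 3. Saddle Point Type Conditions

**Definition 3.1** ([13]). A triple $(\bar x,\bar r,\bar v)\in S\times Q^*\times K^*$ with $\bar r\ne0$ is a *multiple saddle point* of (P) if, for all $v\in K^*$ and $x\in S$,

$$
\bar r(f(\bar x))+v(g(\bar x))\ \le\ \bar r(f(\bar x))+\bar v(g(\bar x))\ \le\ \bar r(f(x))+\bar v(g(x)). \tag{3.1}
$$

We begin with the easy implication, whose proof is the classical one.

**Theorem 3.1.** *If $(\bar x,\bar r,\bar v)$ is a multiple saddle point of (P), then $\bar x$ is weakly efficient.*

*Proof.* If $-g(\bar x)\notin K$, Lemma 2.1 gives $\ell\in K^*$ with $\ell(g(\bar x))>0$, and $v=\bar v+\ell$ violates (3.1). So $\bar x$ is feasible.

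Taking $v=0$ in (3.1) gives $\bar r(f(\bar x)-f(x))\le \bar v(g(x))\le0$ for every feasible $x$. If $f(\bar x)-f(x)$ belonged to $\operatorname{int}Q$, then $\bar r\in Q^*$ would attain its minimum over $Q$ at an interior point. This would force $\bar r=0$. $\square$

**Definition 3.2.** Problem (P) satisfies the *Slater condition* if $g(\tilde x)\in-\operatorname{int}K$ for some $\tilde x\in S$.

The main theorem is the converse.

**Theorem 3.2.** *Let $\bar x$ be weakly efficient for (P). Suppose that $h:=(f-f(\bar x),g)$ is generalized subconvex-like with respect to $C:=Q\times K$, and that the Slater condition holds. Then there are $\bar r,\bar v$ such that $(\bar x,\bar r,\bar v)$ is a multiple saddle point. Moreover, $\bar v(g(\bar x))=0$.*

*Proof.* Put

$$
M:=\{\rho h(x)+c:\ \rho>0,\ x\in S,\ c\in C\},\qquad D:=\overline M .
$$

The set $D$ contains $h(S)$ and, letting $\rho\downarrow0$, also $C$. It is stable under multiplication by positive scalars and under addition of elements of $C$. Letting $\varepsilon\downarrow0$ in (2.1) gives $\alpha h(x_1)+(1-\alpha)h(x_2)\in D$. Scaling and adding elements of $C$, we obtain $M+M\subset D$, and hence $D+D\subset D$. Thus $D$ is a closed convex cone.

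If $\rho h(x)+c\in-\operatorname{int}C$, then $h(x)\in-\operatorname{int}C$, contrary to the weak efficiency of $\bar x$. So $M$ misses the open set $-\operatorname{int}C$, and therefore so does $D$. In particular, for $e\in\operatorname{int}Q$ and a Slater point $\tilde x$,

$$
w:=(-e,\,g(\tilde x))\notin D .
$$

By Lemma 2.1, some $\ell=(\bar r,\bar v)\in F^*\times G^*$ is nonnegative on $D$ and negative at $w$. The points $h(\tilde x)\in D$ and $w$ have the same second component, and $\ell$ takes different values at them. Hence $\bar r\neq0$. The inclusions $C\subset D$ and $h(S)\subset D$ give $\bar r\in Q^*$, $\bar v\in K^*$ and

$$
\bar r(f(\bar x))\le\bar r(f(x))+\bar v(g(x))\qquad\forall x\in S. \tag{3.2}
$$

Since $\bar x$ is feasible, $v(g(\bar x))\le0$ for all $v\in K^*$. So (3.2) at $x=\bar x$ gives $\bar v(g(\bar x))=0$, and both inequalities in (3.1) follow. $\square$

**Remark 3.1.** If $F$ and $G$ are Hilbert spaces, the proof gives a formula for the multipliers:

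$$
(\bar r,\bar v)=d-w,
$$

where $d$ is the point of $D$ nearest to $w$. Indeed, $\langle d-w,y-d\rangle\ge0$ for all $y\in D$. The choices $y=0$ and $y=2d$ give $\langle d-w,d\rangle=0$. Hence $d-w\in D^*$ and $\langle d-w,w\rangle=-\|d-w\|^2<0$. In this case, which includes that of the next section, the Hahn–Banach theorem is not needed.

## 4. Second Order Conditions

Let $S$ now be an open subset of a Banach space $X$. Take $Q=\mathbb R^p_+$ and $K=\mathbb R^m_+$, so that (P) becomes

$$
\begin{array}{ll}\text{minimize} & (f_1(x),\dots,f_p(x))\\ \text{subject to} & g_i(x)\le0,\ \ i=1,\dots,m,\quad x\in S.\end{array}\tag{PF}
$$

As in [13], the functions $f_j,g_i$ are continuous and Gâteaux differentiable. Write $L_{r,v}:=\sum_j r_jf_j+\sum_i v_ig_i$. A *pair of multipliers* at a feasible point $\bar x$ is a pair $(\bar r,\bar v)\in(\mathbb R^p_+\setminus\{0\})\times\mathbb R^m_+$ with

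$$
\nabla L_{\bar r,\bar v}(\bar x)=0,\qquad \bar v_ig_i(\bar x)=0\quad(i=1,\dots,m). \tag{4.1}
$$

**Theorem 4.1.** *Let $\bar x$ be weakly efficient for (PF). If $(f-f(\bar x),g)$ is generalized subconvex-like with respect to $\mathbb R^p_+\times\mathbb R^m_+$ and the Slater condition holds, then there is a pair of multipliers at $\bar x$.*

*Proof.* Take $(\bar r,\bar v)$ from Theorem 3.2. By (3.1), $\bar x$ minimizes $L_{\bar r,\bar v}$ on the open set $S$, so the derivative vanishes at $\bar x$. The numbers $\bar v_ig_i(\bar x)$ are nonpositive and have sum zero, so each is zero. $\square$

The next two proofs restrict (2.2) to three equally spaced points. Differences of this Riemann type were used in $C^{1,1}$ vector optimization by La Torre [9].

**Theorem 4.2** (Second order necessary conditions). *Under the hypotheses of Theorem 4.1, there is a multiple saddle point $(\bar x,\bar r,\bar v)$ such that*

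$$
L^{\circ\circ}_{\bar r,\bar v}(\bar x;u,u)\ge0\qquad\forall u\in X.
$$

*Proof.* Take $(\bar r,\bar v)$ from Theorem 3.2, so that $\bar x$ minimizes $L:=L_{\bar r,\bar v}$ on $S$. Choosing $s=t$ and $y=\bar x-tu$ in (2.2), we get

$$
L^{\circ\circ}(\bar x;u,u)\ge\limsup_{t\downarrow0}\frac{L(\bar x+tu)-2L(\bar x)+L(\bar x-tu)}{t^2}\ge0. \qquad\square
$$

This proof uses neither the continuity nor the differentiability of the data.

**Definition 4.1.** The *Bouligand cone* $B(\mathbb F,\bar x)$ consists of all limits $u=\lim u_k$ such that $\bar x+t_ku_k\in\mathbb F$ for some positive numbers $t_k\to0$.

The proof of the sufficient condition in [13] uses the generalized Hessian, its Taylor formula, and its closedness and local compactness. We use instead a Lipschitz comparison of nearby directions, an idea familiar from Ginchev, Guerraggio and Rocca [8] and Bednařík and Pastor [1]. We combine it with a comparison of the steps $t$ and $2t$, in the spirit of Marcinkiewicz and Zygmund [10].

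**Theorem 4.3** (Second order sufficient conditions). *Let $X=\mathbb R^n$ and let all $f_j,g_i$ be $C^{1,1}$ functions. Suppose that a feasible point $\bar x$ has a pair of multipliers $(\bar r,\bar v)$ with*

$$
-L^{\circ\circ}_{\bar r,\bar v}(\bar x;u,-u)>0\qquad\forall u\in B(\mathbb F,\bar x)\setminus\{0\}. \tag{4.2}
$$

*Then $\bar x$ is locally weakly efficient for (PF).*

*Proof.* Suppose not. Then there are feasible points $x_k=\bar x+t_ku_k$, with $t_k\downarrow0$ and $\|u_k\|=1$, such that $f_j(x_k)<f_j(\bar x)$ for all $j$. Along a subsequence, $u_k\to u\in B(\mathbb F,\bar x)$, and $\|u\|=1$. Put $L:=L_{\bar r,\bar v}$ and

$$
q_t(z):=\frac{L(\bar x+tz)-L(\bar x)}{t^2}.
$$

By (4.1) and the feasibility of $x_k$, we have $q_{t_k}(u_k)\le0$.

Let $\lambda$ be a Lipschitz constant of $\nabla L$ near $\bar x$. Since $\nabla L(\bar x)=0$, for small $t$ and $\|z\|\le1$ we have

$$
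\|\nabla q_t(z)\|=\frac{\|\nabla L(\bar x+tz)\|}{t}\le\lambda .
$$

So $q_t$ is $\lambda$-Lipschitz on the closed unit ball. Comparing $u$ with $0$ and with $u_k$ gives $q_t(u)\ge-\lambda$ for small $t$, and $q_{t_k}(u)\le\lambda\|u-u_k\|$ for large $k$. Hence

$$
\mu:=\liminf_{t\downarrow0}q_t(u)\in[-\lambda,0].
$$

Now choose $s=t$ and $y=\bar x+tu$ in (2.2), with the directions $(u,-u)$. The quotient equals $2q_t(u)-4q_{2t}(u)$. Letting $t\downarrow0$ along a sequence on which $q_{2t}(u)\to\mu$, we obtain

$$
L^{\circ\circ}(\bar x;u,-u)\ge2\mu-4\mu\ge0,
$$

which contradicts (4.2). $\square$

We end by noting what the proofs actually use. In Theorem 3.2, generalized subconvex-likeness serves only to make $D$ convex, so the argument also covers the nearly subconvexlike maps of [15]. In Theorem 4.3, the $C^{1,1}$ hypothesis serves only to give $\|\nabla L(x)\|\le\lambda\|x-\bar x\|$ near $\bar x$. This is a pointwise condition of the kind studied in [1] and [12].
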